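\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{The Approximation Threshold of Tropical $\ell_p$ Regression with Application to Project Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of minimizing $\|\bm A\otimes\bm x-\bm b\|_p$, where $\bm A$ is a max-plus matrix with $m$ rows. In just-in-time scheduling, the cases $p=\infty$, $1$ and $2$ correspond to the span, the total earliness and tardiness, and the variance of the completion times. For $p=\infty$ the problem has an explicit solution, which is within a factor $m^{1/p}$ of the optimum for every other $p$. We determine how much an efficient algorithm can gain over this solution. For every fixed finite $p\geq1$, the best approximation ratio attainable in randomized polynomial time is $(m/\log^2m)^{1/p}$, up to a power of $\log\log m$. The algorithm is unconditional, and the matching lower bound assumes the randomized exponential time hypothesis. In particular, the threshold for tropical least squares is $\sqrt m/\log m$. We also obtain the threshold $m/\log^2m$ for red-blue set cover with $m$ elements, and apply the results to project scheduling.
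\\

\textbf{Key-Words:} tropical optimization problem, max-plus regression, span seminorm, hardness of approximation, red-blue set cover, project scheduling.
\\

\textbf{MSC (2020):} 15A80, 90C24, 68W25, 68Q17, 90B35
\end{abstract}

\section{Introduction}

In tropical mathematics, the maximum takes the place of addition, and precedence relations between events become linear. This has made the subject a standard language for scheduling and for discrete event systems \cite{CG79,BCOQ92,But10}. A number of optimization problems stated in this language can be solved by a formula.

A basic example is the best approximate solution of a system $\bm A\otimes\bm x=\bm b$ in the Chebyshev norm \cite{CG79}, \cite[Section~3.5]{But10}. An equivalent problem is to minimize the span seminorm, that is, the difference between the largest and the smallest component, over the image of a max-plus linear map. Butkovi\v c and Tam \cite{BT09} solved it in order to bring the completion times of products as close together as possible. Krivulin \cite{Kri13} gave a compact explicit solution of a more general problem, which allows start-start constraints between activities, and later described all optimal solutions \cite{Kri15}.

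The span depends on two extreme components only. The usual just-in-time costs charge for every deviation from the due date, and the same is true of the usual statistical losses. They lead to the $\ell_p$ norms with finite $p$, for which much less is known. Hook \cite{Hook17} studied the case $p=2$, proved that it is NP-hard to recognize a local minimum, and proposed a Newton-type heuristic. Li \cite{Li19} formulated the case $p=1$ as a mixed integer program. For a system of $m$ equations, the explicit solution is within a factor $m^{1/p}$ of the optimum. The question is how much better one can do in polynomial time.

In this paper we answer the question up to a power of $\log\log m$. We give an algorithm that gains a factor of about $(\log^2m)^{1/p}$ over the explicit solution. We then prove, under the randomized exponential time hypothesis, that no polynomial-time algorithm gains more. The lower bound comes from a gap theorem that applies to all symmetric norms at once.

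Both bounds pass through the Boolean counterpart of the problem, which is positive-negative partial set cover \cite{Mie08}, a variant of red-blue set cover \cite{CDKM00}. Red-blue set cover has mostly been studied in terms of the number $n$ of sets. It is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ \cite{DS04,CDKM00}. Chlamt\'a\v c, Makarychev and Vakilian \cite{CMV23} obtained the ratio $\widetilde O(n^{1/3})$, and a lower bound $n^{1/4-\eps}$ under the hypergraph dense-versus-random conjecture. For parameterized versions, see \cite{GLRZ26}. We measure the ratio in terms of the number of elements, and find the threshold for this problem too. A similar separation of two size parameters was used for constraint satisfaction by Dinur and Manurangsi \cite{DM18}.

The algorithm combines the minimal fragment argument of Park and Pham \cite{PP24} with a container argument and greedy covering. The reduction starts, as in \cite{DM18}, from groups of clauses of a short probabilistically checkable proof. It also uses symmetric bivariate polynomials, familiar from key distribution \cite{Blom85}, the procedure of Kleitman and Winston \cite{KW82}, and a disperser in the manner of Umans \cite{Uma99}. The main new step, Lemma~\ref{L-main}, shows that a random thinning of polynomial labels makes a consistency test sound against lists of nearly exponential size. This step is what allows the lower bound to reach the exponent $2$ of the logarithm.

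Our hard instances have quasi-polynomially many columns, and we show that this is unavoidable. We do not determine the best ratio for square matrices.

Section~\ref{S-ME} describes the scheduling problem, and Section~\ref{S-PR} collects definitions and known results. Section~\ref{S-OP} states the main theorem and presents the algorithm. The lower bound is proved in Section~\ref{S-LB}. Section~\ref{S-OSP} returns to scheduling and gives a numerical example.

\section{Motivating Example}\label{S-ME}

A project has $n$ activities and delivers $m$ products. Activity $j$ starts at time $x_j$. Product $i$ cannot be completed earlier than $c_{ij}$ time units after this start, and it is completed as soon as all such requirements are met. Activity $i$ cannot start earlier than $d_{ij}$ time units after the start of activity $j$. A lag that is not prescribed is set to $-\infty$.

All products should be completed at one time $t$, which the planner may choose. With $y_i$ denoting the completion time of product $i$, the problem is
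\begin{equation}\label{P-sched}
\begin{aligned}
&\text{minimize}&&\Bigl(\sum_{i=1}^m|y_i-t|^p\Bigr)^{1/p},\\
&\text{subject to}&&\max_{1\leq j\leq n}(c_{ij}+x_j)=y_i,\quad i=1,\ldots,m,\\
&&&\max_{1\leq j\leq n}(d_{ij}+x_j)\leq x_i,\quad i=1,\ldots,n.
\end{aligned}
\end{equation}

For $p=1$, the objective is the total earliness and tardiness. For $p=2$ and the best $t$, it is $\sqrt m$ times the standard deviation of the completion times. For $p=\infty$ and the best $t$, it is half their span. The last case is the problem of \cite{BT09} when there are no start-start lags, and the problem of \cite{Kri13} when each activity delivers its own product.

\section{Preliminary Results}\label{S-PR}

We write $[m]=\{1,\ldots,m\}$ and use $\log$ for the binary logarithm. Tropical products are always marked by $\otimes$. All other arithmetic is ordinary.

\subsection{Max-Plus Algebra and the Explicit Solution}

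For an $m\times n$ matrix $\bm A$ over $\mathbb R\cup\{-\infty\}$ and $\bm x\in\mathbb R^n$, put
$$
(\bm A\otimes\bm x)_i=\max_j(a_{ij}+x_j).
$$
Products of matrices are defined in the same way. A matrix is \emph{regular} if every row and every column has a finite entry. A regular matrix is \emph{normalized} if the largest entry of every column is $0$. The vector of ones is denoted by $\bm 1$.

For normalized matrices, the explicit solution reads as follows.

\begin{lemma}[\cite{CG79,BT09,Kri13}]\label{L-explicit}
Let $\bm A$ be normalized and $\Delta=-\min_i\max_ja_{ij}$. The minimum span of $\bm A\otimes\bm x$ is $\Delta$, and the minimum of $\|\bm A\otimes\bm x\|_\infty$ is $\Delta/2$. Both are attained at $\bm x=(\Delta/2)\bm1$.
\end{lemma}
\begin{proof}
If $\bm y=\bm A\otimes\bm x$, then $\max_iy_i=\max_jx_j$ and $\min_iy_i\leq\max_jx_j-\Delta$. For the stated $\bm x$, all components of $\bm y$ lie in $[-\Delta/2,\Delta/2]$.
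\end{proof}

\subsection{A Covering Problem}

A \emph{covering instance of order $m$} consists of $m$ explicitly listed families $\mathcal F_1,\ldots,\mathcal F_m$ of subsets of $[m]$. A set $Z\subseteq[m]$ \emph{serves} a family if it includes a member of that family. The \emph{cost} of $Z$ is $|Z|$ plus the number of families that $Z$ does not serve.

Minimizing the cost is positive-negative partial set cover. Minimizing $|Z|$ while serving all families is red-blue set cover. There, the families correspond to the blue elements, and the members of a family are the red parts of the sets that contain this blue element.

\subsection{Complexity and Probability}

The finite entries of an input are rational, and running time is measured in the input length. An algorithm has \emph{ratio} $\rho$ if, on every input, it returns with probability at least $2/3$ a solution whose value is at most $\rho$ times the optimum.

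We use the \emph{randomized exponential time hypothesis} (rETH) in the following form: no randomized algorithm with bounded error decides the satisfiability of 3-CNF formulas with $N$ clauses in time $2^{o(N)}$. It follows from the usual form, stated for the number of variables, by the sparsification lemma \cite{IPZ01}.

\begin{theorem}[{\cite{BS08,Din07}; see \cite[Theorem~6]{DM18}}]\label{T-PCP}
There are constants $\eps_0\in(0,1)$ and $c_0\in\mathbb N$ and a polynomial-time algorithm with the following properties. It transforms a 3-CNF formula with $N$ clauses into a 3-CNF formula with $M=O(N\log^{c_0}N)$ clauses, in which each variable occurs $O(1)$ times. If the first formula is satisfiable, so is the second. Otherwise, every assignment violates at least $\eps_0M$ clauses of the second formula.
\end{theorem}

We need two standard tail bounds. By Chernoff's inequality, a sum of independent indicators with mean $\mu$ lies outside $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. By Hoeffding's inequality \cite{Hoe63}, if $V$ is a fixed subset of an $h$-element set and $U$ is a uniformly random $r$-element subset, then
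\begin{equation}\label{I-Hoeffding}
\Pr\bigl(|U\cap V|\geq(|V|/h+\eps)r\bigr)\leq e^{-2\eps^2r}.
\end{equation}

\section{Optimization Problem}\label{S-OP}

Given a regular $m\times n$ matrix $\bm A$ and a vector $\bm b\in\mathbb R^m$, we seek $\bm x\in\mathbb R^n$ to
\begin{equation}\label{P-main}
\text{minimize}\quad\|\bm A\otimes\bm x-\bm b\|_p.
\end{equation}
Denote the optimal value by $\Delta_p$. After subtracting $b_i$ from row $i$ and shifting the variables, we may assume that $\bm b=\bm0$ and that $\bm A$ is normalized. Lemma~\ref{L-explicit} then gives
\begin{equation}\label{I-trivial}
\Delta/2\leq\Delta_p\leq m^{1/p}\Delta/2,
\end{equation}
and shows that the explicit solution has ratio $m^{1/p}$.

\begin{theorem}\label{T-main}
There is an absolute constant $c$ such that the following statements hold for every fixed $p\in[1,\infty)$.
\begin{enumerate}
\item Problem \eqref{P-main} has a randomized polynomial-time algorithm with ratio
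$$
O\left(\left(\frac{m\,(\log\log m)^2}{\log^2m}\right)^{1/p}\right).
$$
\item Under rETH, no randomized polynomial-time algorithm has ratio
$$
\left(\frac{m}{\log^2m\,(\log\log m)^c}\right)^{1/p}
$$
for all large $m$, even if $\bm b=\bm0$ and all entries of $\bm A$ lie in $\{-1,0,1\}$.
\end{enumerate}
\end{theorem}

The rest of this section proves the first statement.

\subsection{Solution to the Covering Problem}

We first make the families small by paying for a random set. The next lemma is the counting argument of Park and Pham \cite{PP24}.

\begin{lemma}\label{L-fragments}
Let $s\geq2$, and let $\mathcal F$ be a family of subsets of $[m]$ of size at most $s$. Let $Y$ contain each element of $[m]$ independently with probability $1/s$. Then the expected number of inclusion-minimal sets in $\{F\setminus Y:F\in\mathcal F\}$ is at most $s^s$.
\end{lemma}
\begin{proof}
For each set $W$ that serves $\mathcal F$, fix a member $F(W)\subseteq W$. Let $G$ be one of the minimal sets for $Y$, and put $W=Y\cup G$. Then $F(W)\setminus Y\subseteq G$, and minimality forces equality. Hence $G\subseteq F(W)$.

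The pair $(W,G)$ determines $Y=W\setminus G$, and the probabilities of the outcomes $Y$ and $W$ satisfy $\Pr(Y)=(s-1)^{|G|}\Pr(W)$. The expectation is therefore at most
\[
\sum_W\Pr(W)\sum_{G\subseteq F(W)}(s-1)^{|G|}\leq s^s.\qedhere
\]
\end{proof}

\begin{lemma}\label{L-containers}
Consider a covering instance of order $m\geq2$ whose families have at most $Q$ members in total. Let $s\geq1$ be an integer such that
\begin{equation}\label{I-sQ}
9\log(s+1)\log Q\leq\log^2m.
\end{equation}
If some set $Z^\ast$ has cost at most $s$, then one can find in polynomial time a set of size $O(sm^{2/3}\log m)$ that serves all but at most $s$ families.
\end{lemma}
\begin{proof}
Discard all members of size greater than $s$. This does not change the cost of $Z^\ast$. Let $q(S)$ be the number of remaining members that include a set $S$. For $q(S)\geq1$, define the container
$$
V(S)=\{e\in[m]:q(S\cup\{e\})\geq m^{-1/3}q(S)\}.
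$$
Since $\sum_eq(S\cup\{e\})\leq sq(S)$, we have $|V(S)|\leq sm^{1/3}$.

For each member $F$, start with $S=\emptyset$ and add to $S$ an element of $F\setminus V(S)$ for as long as there is one. Each step divides $q(S)$ by more than $m^{1/3}$, and $q(S)\geq1$ because $S\subseteq F$. We thus compute a set $S_F$ with
$$
S_F\subseteq F\subseteq V(S_F),\qquad|S_F|\leq3\log Q/\log m.
$$
By \eqref{I-sQ}, the set $Z^\ast$ has at most $(s+1)^{3\log Q/\log m}\leq m^{1/3}$ subsets of such size. So there are at most $m^{1/3}$ computed containers such that every family served by $Z^\ast$ is served by one of them.

Now choose computed containers greedily, each time taking one that serves the most families not yet served. If $s+v$ families remain and $v>0$, the next container serves at least $vm^{-1/3}$ of them. After $\lceil m^{1/3}\ln m\rceil$ steps, at most $s$ families remain. Return the union of the chosen containers.
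\end{proof}

\begin{lemma}\label{L-cover}
Let $m$ be large and $s=\lfloor\log^2m/(50(\log\log m)^2)\rfloor$. Suppose that a covering instance of order $m$ has a set of cost at most $s$. Then one can find in polynomial time, with probability at least $2/3$, a set of size $O(m/s)$ that serves all but at most $s$ families.
\end{lemma}
\begin{proof}
Discard the members of size greater than $s$, and draw $Y$ as in Lemma~\ref{L-fragments}. Replace each $\mathcal F_i$ by the minimal sets in $\{F\setminus Y:F\in\mathcal F_i\}$. The given set still has cost at most $s$.

With probability at least $3/4-o(1)$, we have $|Y|\leq2m/s$ and the new families have at most $Q=4ms^s$ members in total. Since $\log(s+1)\leq2\log\log m$,
$$
\log(s+1)\log Q\leq(4/50+o(1))\log^2m,
$$
and \eqref{I-sQ} holds. Let $Z$ be the set given by Lemma~\ref{L-containers}. If $Z$ serves a new family, then $Z\cup Y$ serves the original one, and $|Z\cup Y|=O(m/s)$.
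\end{proof}

\subsection{Solution to the Optimization Problem}

\begin{proof}[Proof of the first statement of Theorem~\ref{T-main}]
If $\Delta=0$ or $m$ is bounded, return the explicit solution. Otherwise, take $s$ from Lemma~\ref{L-cover}, and run the procedure below for each $\lambda=2^l\Delta$ with $0\leq l\leq\lceil\log m\rceil$. Return the best result; it suffices to compare norms within a factor of two. By \eqref{I-trivial}, one of these values satisfies $2\Delta_p\leq\lambda\leq4\Delta_p$, and we analyze that one.

Choose a rational $\tau$ with $\lambda s^{-1/p}\leq\tau\leq2\lambda s^{-1/p}$. For each finite $a_{ij}$, put $\xi_{ij}=-\tau-a_{ij}$. This is the value of $x_j$ at which column $j$ contributes $-\tau$ to row $i$. If $\xi_{ij}\leq\lambda$, include in $\mathcal F_i$ the set
$$
F_{ij}=\{k\in[m]:a_{kj}+\xi_{ij}>\tau\}.
$$

Let $\bm y^\ast=\bm A\otimes\bm x^\ast$ satisfy $\|\bm y^\ast\|_p\leq\lambda$, and put $Z^\ast=\{k:y_k^\ast>\tau\}$. Suppose that $y_i^\ast\geq-\tau$, and let $j$ attain the maximum in row $i$. Then $\xi_{ij}\leq x_j^\ast\leq\max_ky_k^\ast\leq\lambda$. Thus $F_{ij}$ is defined and is included in $Z^\ast$. The cost of $Z^\ast$ is therefore at most the number of $i$ with $|y_i^\ast|>\tau$, which is at most $s$.

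Lemma~\ref{L-cover} gives a set $Z$ of cost $O(m/s)$. Let $x_j$ be the maximum of $0$ and of all $\xi_{ij}$ for which $F_{ij}$ is defined and included in $Z$. Put $\bm y=\bm A\otimes\bm x$. Since $0\leq x_j\leq\lambda$, all components of $\bm y$ lie in $[-\Delta,\lambda]\subseteq[-\lambda,\lambda]$. Moreover, $y_k\leq\tau$ for $k\notin Z$, and $y_i\geq-\tau$ whenever $Z$ serves $\mathcal F_i$. Hence
\[
\|\bm y\|_p^p\leq m\tau^p+O(m/s)\lambda^p=O(m/s)\,\Delta_p^p.\qedhere
\]
\end{proof}

The covering instance in this proof has at most $mn$ members. We can apply Lemma~\ref{L-containers} to it directly, with $Q=mn$ and the largest $s$ that satisfies \eqref{I-sQ}. Then $s\leq m^{1/9}$, so the resulting cost is again $O(m/s)$. If there is no such $s\geq1$, we use the explicit solution. This gives the following result.

\begin{corollary}\label{C-columns}
Problem \eqref{P-main} has a deterministic polynomial-time algorithm with ratio $O(m^{(1-\theta)/p})$, where $\theta=\log m/(9\log(mn))$.
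\end{corollary}

In particular, the second statement of Theorem~\ref{T-main} can hold only for families of instances in which $\log n$ reaches $\Omega(\log^2m/\log\log m)$.

\section{Lower Bound}\label{S-LB}

We derive the second statement of Theorem~\ref{T-main} from a result that does not refer to any norm.

\begin{theorem}\label{T-gap}
A randomized algorithm with running time $2^{o(N)}$ transforms a 3-CNF formula with $N$ clauses into an $m\times n$ matrix $\bm A$ with entries in $\{-1,0,1\}$. Here $m$ is a multiple of $4$ that tends to infinity with $N$. For some
$$
s=O\bigl(\log^2m\,(\log\log m)^{2c_0+7}\bigr),
$$
we have $n\leq2^s$, and the following holds with probability $1-o(1)$.
\begin{enumerate}
\item If the formula is satisfiable, then some $\bm A\otimes\bm x$ is a vector of zeros and ones with at most $s$ ones.
\item If it is not, then every $\bm A\otimes\bm x$ has at least $m/4$ components of absolute value at least $1/2$.
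\end{enumerate}
\end{theorem}

\subsection{Labels and Cliques}

Apply Theorem~\ref{T-PCP}. By taking disjoint copies of the resulting formula and then adding clauses in fresh variables, we may assume that $M\geq N$ and $M=h^2$, where $h=2^\ell$ for an integer $\ell$. This costs a factor of at most $4$ in $\eps_0$, which we absorb into that constant. From now on $N$ is large, and implied constants depend only on the constants of Theorem~\ref{T-PCP}. Put
$$
\eps=\frac{\eps_0}{28},\quad
d=\lfloor\eps h\rfloor,\quad
\gamma=\Bigl\lfloor\frac{d^2\ell}{4h}\Bigr\rfloor,\quad
r=\Bigl\lfloor\frac{h}{\ell^{c_0+2}}\Bigr\rfloor,\quad
K=2^{\lfloor r/\ell\rfloor}.
$$
Note that $\gamma\geq\eps^2h\ell/8$ and $\log K=o(r)$.

Let $\mathbb F$ be the field with $h$ elements. Divide the clauses into groups indexed by $\mathbb F$, placing each clause independently and uniformly. With probability $1-o(1)$, the partition has two properties:
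\begin{enumerate}
\item[(a)] every group has at most $2h$ clauses;
\item[(b)] for any two distinct groups, $O(\ell)$ pairs of clauses, one from each group, share a variable.
\end{enumerate}
Property (a) follows from Chernoff's inequality. For (b), join two clauses if they share a variable. This graph has bounded degree, so its edges split into $O(1)$ matchings of at most $h^2/2$ edges each. The edges of one matching fall between two given groups independently with probability $2/h^2$. The probability that $\ell$ of them do so is at most $1/\ell!=o(h^{-2})$. We fix a partition with both properties.

A \emph{label} is a triple $(u,\sigma,f)$, where $u\in\mathbb F$ is its \emph{position}, $\sigma$ is an assignment to the variables of group $u$ that satisfies all clauses of this group, and $f$ is a polynomial over $\mathbb F$ of degree less than $d$. The set $\Lambda$ of labels satisfies
$$
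|\Lambda|\leq h\,2^{6h}h^d<2^{h\ell}.
$$

Two labels $(u,\sigma,f)$ and $(v,\sigma',g)$ are \emph{compatible} if $u\ne v$, the assignments $\sigma$ and $\sigma'$ agree on their common variables, and $f(v)=g(u)$. A \emph{clique} is a set, possibly empty, of pairwise compatible labels. It is a clique \emph{on} $U\subseteq\mathbb F$ if all its positions lie in $U$, and a \emph{full} clique on $U$ if, in addition, it has $|U|$ labels. A random $U$ always means a uniformly random $r$-element subset of $\mathbb F$.

Finally, declare each label \emph{active} independently with probability $2^{-\gamma}$. We shall see that $h$ active labels provide a full clique on every $U$ if the formula is satisfiable, whereas even $K$ active labels rarely provide one if it is not.

\begin{lemma}\label{L-complete}
If the formula is satisfiable, then with probability $1-o(1)$ there is a clique of $h$ active labels.
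\end{lemma}
\begin{proof}
Let $\sigma_u$ be the restriction of a fixed satisfying assignment to group $u$. Consider the space of polynomials $P(X,Y)=P(Y,X)$ of degree less than $d$ in each variable. Its dimension is $d(d+1)/2$, and each $P$ gives a clique $\{(u,\sigma_u,P(u,\cdot)):u\in\mathbb F\}$. Let $\xi$ count the polynomials $P$ for which all labels of this clique are active.

Fix $J\subseteq\mathbb F$ with $|J|=j$, and suppose that $P(u,\cdot)=0$ for all $u\in J$. If $j<d$, then $P$ is the product of $\prod_{u\in J}(X-u)(Y-u)$ and a symmetric polynomial of degree less than $d-j$ in each variable. Such $P$ form a subspace of codimension $j(2d-j+1)/2\geq jd/2$. If $j\geq d$, then $P=0$. In both cases the codimension is at least $jd^2/(2h)$, so a uniformly random $P$ has this property with probability at most $2^{-2\gamma j}$.

The cliques of two polynomials share a label exactly at the positions $u$ where their difference vanishes identically in the second variable. Therefore
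$$
\frac{\E\xi^2}{(\E\xi)^2}
=\E_P\,2^{\gamma|\{u:P(u,\cdot)=0\}|}
\leq\sum_{J\subseteq\mathbb F}2^{\gamma|J|}2^{-2\gamma|J|}
=(1+2^{-\gamma})^h=1+o(1).
$$
Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Small Sets of Labels}

The next lemma uses neither the polynomials nor the choice of active labels.

\begin{lemma}\label{L-small}
Suppose that the formula is unsatisfiable. Let $\Gamma\subseteq\Lambda$ and $|\Gamma|\leq h\ell$. The probability that $\Gamma$ includes a clique of size at least $(1-5\eps)r$ on a random $U$ is at most $e^{-\eps^2r}$.
\end{lemma}
\begin{proof}
We first claim that any set of labels that occupies at least $(1-7\eps)h$ positions contains a label incompatible with at least $\sqrt h$ others in the set.

Keep one label at each occupied position. Give each Boolean variable the value it has in one of the kept labels, or an arbitrary value if it appears in none. This assignment violates at least $28\eps h^2$ clauses. By (a), at most $14\eps h^2$ of them belong to unoccupied groups. Each of the others is satisfied by the label of its own group, and so contains a variable on which this label disagrees with another kept label. By (b), there are $\Omega(h^2/\ell)$ incompatible pairs of kept labels. Some label belongs to $\Omega(h/\ell)$ of these pairs, which proves the claim.

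We now follow the procedure of \cite{KW82}. Fix an order on $\Gamma$. Given a clique $C\subseteq\Gamma$, start with $S=\emptyset$ and $\Gamma'=\Gamma$. While $\Gamma'$ occupies at least $(1-7\eps)h$ positions, take the first label $a\in\Gamma'$ with the property in the claim, and delete it from $\Gamma'$. If $a\in C$, also add $a$ to $S$ and delete from $\Gamma'$ all labels incompatible with $a$.

At the end, $C\subseteq S\cup\Gamma'$ and $|S|\leq\ell\sqrt h$. Hence $S\cup\Gamma'$ occupies at most $(1-6\eps)h$ positions. The whole run is determined by the final set $S$, for which there are at most $(h\ell+1)^{\ell\sqrt h}=e^{o(r)}$ possibilities. For each of them, \eqref{I-Hoeffding} bounds by $e^{-2\eps^2r}$ the probability that $U$ contains $(1-5\eps)r$ of the occupied positions. A union bound gives the result.
\end{proof}

\subsection{Large Sets of Active Labels}

To pass from $h\ell$ labels to $K$ labels, we use the fact that active labels are hard to guess. We show that a large set with many full cliques would allow us to guess many of its labels from a few of them. Define
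\begin{gather*}
\eta=\eps^2/64,\qquad\alpha=\eta/128,\qquad\zeta=\eps/8,\qquad\delta=\alpha\zeta,\\
k=\lceil2h/(\delta r)\rceil,\qquad w=(2K+2)^{1/\eps},\qquad T=K^4.
\end{gather*}
The first four quantities are constants. The others satisfy
\begin{equation}\label{E-orders}
k=\Theta(\ell^{c_0+2}),\qquad kr=O(h),\qquad k\log\bigl(w(TK+1)\bigr)=o(h).
\end{equation}

For $\mathcal B\subseteq\Lambda$, define a distribution $\mu_{\mathcal B}$ on pairs $(U,C)$ as follows. Draw a random $U$. Then draw a clique $C\subseteq\mathcal B$ on $U$ with probability proportional to $w^{|C|}$. This definition does not depend on which labels are active. For each $U$, the normalizing sum is monotone in $\mathcal B$. Consequently, for $\mathcal B\subseteq\mathcal L$,
\begin{equation}\label{I-measure}
\mu_{\mathcal L}(U,C)\leq w^{|C\setminus\mathcal B|}\,\mu_{\mathcal B}(U,C\cap\mathcal B).
\end{equation}

A sequence of $T$ pairs \emph{determines} a label $a$ if the union of some $k$ of its cliques occupies at least $d$ positions and consists of labels compatible with $a$. These $k$ cliques and the position of $a$ prescribe $d$ values of the polynomial of $a$, and hence the polynomial itself. Thus a sequence determines at most $T^kh\,2^{6h}\leq2^{\gamma/4}$ labels.

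\begin{lemma}\label{L-guess}
With probability $1-o(1)$, the set of active labels has the following property. For every integer $j\geq1$ and every $\mathcal B\subseteq\Lambda$ with $|\mathcal B|\leq\eta j$, the probability that $T$ independent samples from $\mu_{\mathcal B}$ determine at least $j$ active labels is at most $2^{-\gamma j/2}$.
\end{lemma}
\begin{proof}
Fix $j$ and $\mathcal B$. For a fixed sequence, the probability that at least $j$ of the labels it determines are active is at most $(2^{\gamma/4}2^{-\gamma})^j=2^{-3\gamma j/4}$. Average over the sequence and apply Markov's inequality. The property fails for this pair $(j,\mathcal B)$ with probability at most $2^{-\gamma j/4}$.

There are at most $(|\Lambda|+1)^{\eta j}\leq2^{\eta h\ell j}\leq2^{\gamma j/8}$ choices of $\mathcal B$, and $\sum_{j\geq1}2^{-\gamma j/8}=o(1)$.
\end{proof}

\begin{lemma}\label{L-main}
Suppose that the formula is unsatisfiable and that the property in Lemma~\ref{L-guess} holds. Then any set $\mathcal L$ of at most $K$ active labels includes a full clique on a random $U$ with probability at most $1/32$.
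\end{lemma}
\begin{proof}
Assume the contrary, and write $\mu=\mu_{\mathcal L}$. Call a pair $(U,C)$ \emph{large} if $|C|\geq(1-\eps)r$. For a given $U$, the smaller cliques have total weight at most $(K+1)^rw^{(1-\eps)r}=2^{-r}w^r$, while a full clique has weight $w^r$. Hence the large pairs have probability at least $1/64$.

\medskip
\emph{Step 1: choice of a scale.}
For $a\in\mathcal L$, let $\pi(a)$ be the probability under $\mu$ that the pair is large and its clique contains $a$. For $x>0$, let $\nu(x)$ be the number of labels with $\pi(a)\geq x$. Choose $\tau\in(0,1]$ that maximizes $\sqrt x\,\nu(x)$, and put $t=\nu(\tau)$.

Some label has $\pi(a)\geq1/(64K)$. Thus $t\geq1$ and $K\sqrt\tau\geq(64K)^{-1/2}$, that is,
\begin{equation}\label{I-tau}
\tau\geq1/(64K^3).
\end{equation}
By the choice of $\tau$, for all $x>0$ we have
\begin{equation}\label{I-scale}
\nu(x)\leq t\sqrt{\tau/x},\qquad
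\sum_{a:\,\pi(a)<x}\pi(a)\leq\int_0^x\nu(z)\,dz\leq2t\sqrt{\tau x}.
\end{equation}

Call a label \emph{rare} if $\pi(a)<\zeta^2\tau$. Call a pair \emph{good} if it is large and contains at most $\eps r$ rare labels. By \eqref{I-scale}, the sum of $\pi(a)$ over the rare labels is at most $\eps t\tau/4$. So the large pairs that are not good have probability at most $t\tau/(4r)$, and they contribute at most $t\tau/4$ to $\sum_a\pi(a)$. It follows that there is a set $\mathcal M\subseteq\mathcal L$ with $|\mathcal M|\geq t/2$ such that
\begin{equation}\label{I-M}
\mu\{(U,C)\text{ is good and }a\in C\}\geq\tau/2\qquad\text{for all }a\in\mathcal M.
\end{equation}

\medskip
\emph{Step 2: recovery of many labels from a few.}
Form a random set $\mathcal B\subseteq\mathcal L$. Include every label with $\pi(a)\geq\tau/\alpha^2$, and include each other label that is not rare independently with probability $\delta$. Independently of $\mathcal B$, draw $T'=\lceil4k/\tau\rceil$ independent pairs $(U_i,C_i)$ from $\mu$. By \eqref{I-tau}, $T'\leq T$. Put
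$$
I=\{(i,a):(U_i,C_i)\text{ is good and }a\in C_i\setminus\mathcal B\}.
$$
From \eqref{I-scale} we obtain
\begin{equation}\label{I-expect}
\E|\mathcal B|\leq\alpha t+\delta t/\zeta=2\alpha t,\qquad
\E|I|\leq T'\cdot2t\tau/\alpha\leq10kt/\alpha.
\end{equation}

Say that $a\in\mathcal M$ is \emph{recovered} if at least $k$ of the drawn pairs are good and contain $a$, and the labels of $\mathcal B$ in the first $k$ such pairs occupy at least $d$ positions. We claim that each $a\in\mathcal M$ is recovered with probability $1-o(1)$, uniformly in $a$ and $\mathcal L$.

By \eqref{I-M}, the number of good pairs that contain $a$ is binomial with mean at least $2k$. It is therefore at least $k$ with probability $1-o(1)$.

To study the second condition, continue the sampling indefinitely and consider the first $k$ good pairs that contain $a$. They are independent of each other and of $\mathcal B$. For each of them, by \eqref{I-M} and \eqref{I-tau}, an event that depends only on $U$ has probability at most $2/\tau\leq128K^3=e^{o(r)}$ times its probability for a uniformly random $U$.

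Reveal these $k$ pairs one at a time, together with the membership of their labels in $\mathcal B$. Before a step, let $\Gamma$ be the set of labels seen so far, and let $V$ be the set of positions of $\Gamma\cap\mathcal B$. We have $|\Gamma|\leq kr\leq h\ell$. Suppose that $|V|<d$. By Lemma~\ref{L-small} and \eqref{I-Hoeffding}, except with probability $e^{-\Omega(r)}$, the next pair $(U,C)$ satisfies
$$
|C\cap\Gamma|\leq(1-5\eps)r,\qquad|U\cap V|\leq2\eps r.
$$
Since the pair is good, $C$ then contains at least
$$
(1-\eps)r-(1-5\eps)r-2\eps r-\eps r=\eps r
$$
labels that have not been seen, have positions outside $V$, and are not rare. Their positions are distinct, and they belong to $\mathcal B$ independently with probability at least $\delta$ each. Thus $V$ gains at least $\delta\eps r/2$ positions, except with probability $e^{-\Omega(r)}$. Since $k\delta\eps r/2\geq d$ and $ke^{-\Omega(r)}=o(1)$, the claim follows.

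By the claim, \eqref{I-expect} and Markov's inequality, the following three conditions hold together with probability at least $3/4-o(1)$:
$$
|\mathcal B|\leq16\alpha t=\eta t/8,\qquad|I|\leq I_0:=80kt/\alpha,
$$
and at least $t/4$ labels are recovered. Fix $\mathcal B$ for which they hold with conditional probability at least $1/2$, and call a sequence of $T'$ pairs \emph{successful} if they hold for it.

Put $j=\lceil t/8\rceil$. Then $|\mathcal B|\leq\eta j$. A successful sequence recovers at least $t/4-\eta t/8\geq t/8$ labels outside $\mathcal B$, and hence at least $j$ such labels.

\medskip
\emph{Step 3: change of distribution.}
There are at most $(TK+1)^{I_0}$ possible sets $I$ of size at most $I_0$. Fix one such that the successful sequences with this $I$ have probability at least $\frac12(TK+1)^{-I_0}$. Let $J$ be the set of indices $i$ that occur in $I$.

Define the \emph{record} of such a sequence to be $(U_i,C_i\cap\mathcal B)_{i\in J}$. Together with $I$, the record specifies $(U_i,C_i)$ for all $i\in J$. By \eqref{I-measure}, the successful sequences with this $I$ and a given record have total probability at most
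$$
\prod_{i\in J}\mu(U_i,C_i)\leq w^{I_0}\prod_{i\in J}\mu_{\mathcal B}(U_i,C_i\cap\mathcal B).
$$

Now draw $T$ independent pairs from $\mu_{\mathcal B}$. Sum the last inequality over the distinct records. We find that the new pairs with indices in $J$ form one of these records with probability at least
$$
\tfrac12\bigl(w(TK+1)\bigr)^{-I_0}=2^{-o(hj)},
$$
where we used $I_0=O(kj)$ and \eqref{E-orders}.

In this event, the new pairs determine at least $j$ active labels. Indeed, take a successful sequence with this record, and let $a\notin\mathcal B$ be recovered by it. Every good pair that contains $a$ has its index in $J$. For the first $k$ such indices, the cliques $C_i\cap\mathcal B$ together occupy at least $d$ positions and consist of labels compatible with $a$. So $a$ is determined, and it is active because it belongs to $\mathcal L$.

Since $\gamma\geq h$, this contradicts the property in Lemma~\ref{L-guess}.
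\end{proof}

\subsection{Construction of the Matrix}

\begin{proof}[Proof of Theorem~\ref{T-gap}]
We first build a covering instance of order $K$. For each label $a$, draw $h\ell+2$ independent uniform elements of $[K]$, and let $R(a)$ be the set they form. The probability that some $Z\subseteq[K]$ with $|Z|\leq K/2$ includes $R(a)$ for $K$ distinct labels is at most
$$
2^K|\Lambda|^K2^{-(h\ell+2)K}\leq2^{-K}.
$$
Assume that this does not happen.

Draw independent random sets $U_1,\ldots,U_K$. Let $\mathcal F_i$ consist of the set $[K]$ and of the sets $\bigcup_{a\in C}R(a)$, where $C$ runs over the full cliques of active labels on $U_i$.

If the formula is satisfiable, take the clique from Lemma~\ref{L-complete}. The union of its sets $R(a)$ serves all families and has size at most $s:=2h^2\ell$.

Suppose that the formula is unsatisfiable, and fix $Z$ with $|Z|\leq K/2$. Fewer than $K$ active labels satisfy $R(a)\subseteq Z$. By Lemma~\ref{L-main}, the set $Z$ serves each family with probability at most $1/32$, and these events are independent. It serves at least $K/2$ families with probability at most $2^K32^{-K/2}=2^{-3K/2}$. A union bound over $Z$ shows that, with probability $1-o(1)$, every subset of $[K]$ has cost at least $K/2$.

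The matrix $\bm A$ has $m=2K$ rows: an element row for each $e\in[K]$ and a family row for each $\mathcal F_i$. It has a column for each pair $(i,F)$ with $F\in\mathcal F_i$. In the row of an element $e$, this column has entry $1$ if $e\in F$ and $0$ otherwise. It has entry $0$ in the row of $\mathcal F_i$ and $-1$ in the other family rows.

Let $Z$ serve all families. For each $i$, select a column $(i,F)$ with $F\subseteq Z$. Set the variables of the selected columns to $0$ and the other variables to $-1$. Then $\bm A\otimes\bm x$ is a vector of zeros and ones, with ones only in rows of elements of $Z$. This proves the first statement.

Next, let $\bm y=\bm A\otimes\bm x$ be arbitrary, and let $Z$ be the set of elements $e$ with $y_e\geq1/2$. If some variable is at least $1/2$, then $Z=[K]$, which gives $m/2$ components as required. Otherwise, the row of $\mathcal F_i$ can exceed $-1/2$ only through a column $(i,F)$ whose variable exceeds $-1/2$, and then $F\subseteq Z$. So the number of components of absolute value at least $1/2$ is at least the cost of $Z$. For an unsatisfiable formula, this cost is at least $K/2=m/4$.

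It remains to check the sizes. The full cliques are listed by trying all $r$-tuples of labels. Both $n$ and the running time are therefore at most $2^{O(rh\ell)}$. In particular, $n\leq2^s$. Since $\log N\leq2\ell$,
$$
rh\ell\leq M/\ell^{c_0+1}=o(N).
$$
Finally, $\log m=\Theta(h/\ell^{c_0+3})$ and $\log\log m=\Theta(\ell)$, which gives the stated bound on $s$.
\end{proof}

A norm on $\mathbb R^m$ is \emph{symmetric} if it is invariant under permutations and sign changes of the components. Such a norm is monotone in their absolute values. Fix a symmetric norm for each $m$, and let $\varphi_m(j)$ be the norm of a vector with $j$ ones and $m-j$ zeros. Scale the norm so that $\varphi_m(1)=1$.

\begin{corollary}\label{C-norms}
For problem \eqref{P-main} with these norms, the explicit solution has ratio $\varphi_m(m)$. Under rETH, no randomized polynomial-time algorithm has ratio $\varphi_m(m)/(9\varphi_m(s_m))$ for all large $m$, where $s_m=\lceil\log^2m\,(\log\log m)^{2c_0+8}\rceil$.
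\end{corollary}
\begin{proof}
The first assertion follows from $\|\bm y\|_\infty\leq\|\bm y\|\leq\varphi_m(m)\|\bm y\|_\infty$.

Run a supposed algorithm on the matrix of Theorem~\ref{T-gap} with $\bm b=\bm0$. Accept the formula if the resulting vector $\bm A\otimes\bm x$ has fewer than $m/4$ components of absolute value at least $1/2$. An unsatisfiable formula is accepted with probability $o(1)$.

For a satisfiable formula, with probability at least $2/3-o(1)$, the optimum is at most $\varphi_m(s_m)$ and the resulting vector has norm at most $\varphi_m(m)/9$. A vector that causes rejection has norm at least $\varphi_m(m/4)/2\geq\varphi_m(m)/8$, so the formula is accepted. The total time is $2^{o(N)}$, contrary to rETH.
\end{proof}

For the $\ell_p$ norm, $\varphi_m(j)=j^{1/p}$. The argument just given then proves the second statement of Theorem~\ref{T-main} with $c=2c_0+9$.

\begin{corollary}
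Both bounds of Theorem~\ref{T-main}, with $p=1$, hold for unweighted red-blue set cover with $m$ elements.
\end{corollary}
\begin{proof}
The covering instance in the proof of Theorem~\ref{T-gap} has $m=2K$ red and blue elements. Its optimum is at most $s$ in one case and at least $m/4$ in the other. This gives the lower bound.

For the algorithm, pad the instance to order $m$ with unused elements and with families $\{\emptyset\}$, and take $s$ from Lemma~\ref{L-cover}. The optimum is zero exactly when every family contains $\emptyset$. If the optimum exceeds $s$, any feasible solution has ratio $m/s$. In the remaining case, apply Lemma~\ref{L-cover} and add a smallest member of each family that is not served. This adds at most $s^2=O(m/s)$ elements.
\end{proof}

\section{Optimal Scheduling Problem}\label{S-OSP}

\subsection{Solution to the Scheduling Problem}

Put $\bm C=(c_{ij})$ and $\bm D=(d_{ij})$. The constraints of \eqref{P-sched} become $\bm C\otimes\bm x=\bm y$ and $\bm D\otimes\bm x\leq\bm x$. Assume that $\bm C$ is regular and that no cycle of start-start lags has positive total length.

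Let $\bm D^\ast$ be the entrywise maximum of the tropical powers of $\bm D$ with exponents $0,\ldots,n-1$. The finite solutions of $\bm D\otimes\bm x\leq\bm x$ are exactly the vectors $\bm x=\bm D^\ast\otimes\bm u$ with $\bm u\in\mathbb R^n$ \cite[Lemma~1]{Kri13}. Thus $\bm y=\bm A\otimes\bm u$ for the regular matrix $\bm A=\bm C\otimes\bm D^\ast$. The explicit schedule of \cite{Kri13} corresponds to $u_j=-\max_ia_{ij}$.

\begin{corollary}\label{C-sched}
For fixed $p\in[1,\infty)$, the explicit schedule, with $t$ at the midpoint of the range of its completion times, has ratio $m^{1/p}$ in problem \eqref{P-sched}. Both bounds of Theorem~\ref{T-main} hold for this problem. The lower bound holds even without start-start constraints and with all lags $c_{ij}$ in $\{0,1,2\}$.
\end{corollary}
\begin{proof}
A common shift of the components of $\bm u$ shifts all completion times equally, so we may take $t=0$. The problem then becomes \eqref{P-main} with $\bm b=\bm0$. For the lower bound, obtain $\bm C$ by adding $1$ to every entry of the matrix in Theorem~\ref{T-gap}.
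\end{proof}

Theorem~\ref{T-gap} has a direct meaning in this setting. Suppose that a project has a schedule in which all but $\log^{2+o(1)}m$ products are completed simultaneously and the others are one time unit late. Under rETH, no polynomial-time algorithm can always find a schedule that completes more than three quarters of the products within an interval shorter than one time unit.

\subsection{Numerical Example}

We finally show that the order $m^{1/p}$ in the guarantee for the explicit schedule is exact. Take two activities without start-start constraints and $m=2q+1$ products, with
$$
\bm C=\begin{pmatrix}1&3\\ \bm1&\bm1\\ \bm0&\bm1\end{pmatrix},
$$
where $\bm0$ and $\bm1$ are columns of $q$ zeros and $q$ ones.

The explicit schedule is $\bm x=(-1,-3)^T$. It completes the first $q+1$ products at time $0$ and the last $q$ products at time $-1$, so the minimum span is $1$. For every due date $t$, its cost is at least
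$$
\bigl(q|t|^p+q|t+1|^p\bigr)^{1/p}\geq(m-1)^{1/p}/2.
$$

The schedule $\bm x=(-1,-1)^T$ completes the first product at time $2$ and all others at time $0$. Its span is $2$, but for $t=0$ its cost is only $2$. The explicit schedule is therefore worse than the optimum by a factor of at least $(m-1)^{1/p}/4$. By Corollary~\ref{C-sched}, under rETH, no polynomial-time algorithm improves on this worst-case ratio by more than a factor $(\log m)^{2/p+o(1)}$.

\end{document}
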